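\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Erasure ratio under limited independence]{On the Critical Erasure Ratio of Bernoulli Random Matrices with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix has the strong restricted isometry property (SRIP) if it stays well conditioned on sparse vectors after an arbitrary erasure of a given portion of its rows. Lu proved the SRIP for Bernoulli matrices at erasure ratios up to about $0.0376$, with a lower bound that uses only four moments of each row. We determine how large a ratio can be reached with any given number of moments. For sign matrices with i.i.d.\ sub-gaussian rows, each having $k$-wise independent symmetric entries, the worst-case critical ratio is exactly $0$ for $k=2,3$, $1/3$ for $4\le k\le7$, $7/15$ for $8\le k\le11$, and $1/2$ for $k\ge12$. The main tool is an exact Littlewood--Offord theorem for $k$-wise independent signs. Over all sums with at least $r$ non-zero coefficients, the supremum of the probability of a single value is the larger of $2^{-r}\binom{r}{\lfloor r/2\rfloor}$ and $\prod_{i\le k/4}\frac{2i}{2i+1}$. We prove this for all $k\ge2$ when $r\le2$, and for all $r$ when $2\le k\le11$ or $k$ exceeds an absolute constant.
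\end{abstract}

\keywords{Compressed sensing, strong restricted isometry property, limited independence, Littlewood--Offord problem, Johnson--Lindenstrauss lemma}

\maketitle

\section{Introduction}

\subsection{Background on Compressed Sensing}

In compressed sensing one recovers a signal $x\in\R^m$ from a measurement $Ax$, where $A\in\R^{n\times m}$, knowing that the number $\|x\|_0$ of non-zero entries of $x$ is small. Recovery is stable when $A$ nearly preserves the norms of sparse vectors. This is the \emph{restricted isometry property} (RIP) of Cand\`es and Tao \cite{CT}. A normalized matrix of independent symmetric signs has the RIP of order $s$ with high probability once $n\ge Cs\ln(em/s)$, see \cite{BDDW}.

Independent signs are costly to generate and to store. A standard substitute, used for instance in the sketches of \cite{AMS}, is to let each row consist of $k$-wise independent signs. Such a row can be produced from $O(k\ln m)$ random bits \cite{ABI}.

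\begin{defn}
Let $k\ge2$. A random vector $X\in\{\pm1\}^m$ is a \emph{$k$-wise Bernoulli vector} if any $k$ or fewer of its coordinates are i.i.d.\ symmetric signs. A \emph{$k$-wise Bernoulli matrix} is a matrix whose rows are i.i.d.\ copies of such a vector $X$. The matrix is \emph{$b$-sub-gaussian} if $\E e^{\ip Xa}\le e^{b^2\|a\|_2^2/2}$ for all $a\in\R^m$.
\end{defn}

Thus a polynomial of degree at most $k$ has the same expectation at $X$ as at a vector of independent signs. The usual Bernoulli matrix is $1$-sub-gaussian and is $k$-wise Bernoulli for every $k$.

\subsection{Compressed Sensing with Corruptions}

Suppose that an adversary erases some of the measurements. We then see only $A_Tx$, where $A_T$ consists of the rows of $A$ indexed by $T\subseteq\{1,\dots,n\}$. The following notion goes back to \cite{DLBB,VX}. We use the formulation of \cite{Lu}.

\begin{defn}
Let $0<\theta\le1\le\omega<2$ and $0\le\beta<1$. A matrix $A\in\R^{n\times m}$ has the \emph{strong restricted isometry property} (SRIP) of order $s$ and level $[\theta,\omega,\beta]$ if
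\[
\theta\|x\|_2^2\le\|A_Tx\|_2^2\le\omega\|x\|_2^2\qquad\text{whenever }\|x\|_0\le s\text{ and }|T^c|\le\beta n .
\]
\end{defn}

Gaussian matrices tolerate every erasure ratio $\beta<1$, see \cite{Wang,HX}. Sign matrices cannot tolerate $\beta=1/2$ when $s\ge2$, because one of $e_1\pm e_2$ is orthogonal to at least half of the rows. This barrier was pointed out by Fickus and Mixon \cite{FM}. They also obtained a ratio of about $0.15$ for Gaussian frames and remarked that such methods apply to signs. Lu \cite{Lu} proved the SRIP and a robust Johnson--Lindenstrauss lemma for Bernoulli matrices when $\beta<t_{\pm1}\approx0.0376$, and asked how far the ratio can be raised.

The lower estimate in \cite[Lemmas 2.10 and 3.2]{Lu} uses only the independence of the rows and the second and fourth moments of $\ip Xx$. It therefore holds for every $4$-wise Bernoulli matrix. This suggests two questions. What is the best ratio that four moments can give? How many moments are needed to reach $1/2$?

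Both are questions about the probability that $\ip Xx$ vanishes. For independent signs the sharp bound is the Littlewood--Offord theorem of Erd\H{o}s \cite{Er}. For $4$-wise independent signs, the Paley--Zygmund inequality gives the classical bound $2/3$. For general $k$ and equal coefficients, Benjamini, Gurel-Gurevich and Peled \cite{BGP} obtained a bound of order $k^{-1/2}$ from the classical moment problem, and this order is attained \cite{DILV}. For arbitrary coefficients, $k$-wise independence determines the probability of every halfspace up to $O(k^{-1/2})$, see \cite{DGJSV,DKN}. Hence Erd\H{o}s's bound survives with an additive error of that order. It follows that some large $k$ gives the bound $1/2$, but these results identify neither the least such $k$ nor the sharp constants.

\subsection{Contributions and the Structure of the Paper}

Put
\begin{equation}\label{betak}
\beta_k=\begin{cases}0,&k=2,3,\\ 1/3,&4\le k\le7,\\ 7/15,&8\le k\le11,\\ 1/2,&k\ge12.\end{cases}
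\end{equation}
We prove that $\beta_k$ is the critical erasure ratio of the class of $k$-wise Bernoulli matrices. If $\beta<\beta_k$, every such matrix with at least $C(\beta,k)s\ln(em/s)$ rows satisfies the lower SRIP inequality with high probability. The full SRIP holds if the matrix is also $b$-sub-gaussian, with constants depending on $b$ (Theorem~\ref{srip}). If $\beta>\beta_k$, there is a sub-gaussian $k$-wise Bernoulli matrix for which a signal of bounded sparsity can be erased completely, however many rows are taken (Theorem~\ref{opt}). So the ratio $0.0376$ can be raised to $1/3$, and no further, on the moment information used for the lower estimate in \cite{Lu}. Twelve-wise independence reaches the barrier $1/2$, and eleven-wise independence does not.

These results follow from an exact Littlewood--Offord theorem for $k$-wise independent signs and sums with at least $r$ non-zero coefficients (Theorem~\ref{LO}). It is proved when $r\le2$, or $k\le11$, or $k$ exceeds an absolute constant. For large $k$ and even $r$, it also gives the exact erasure ratio up to which sparse signals with the same surviving measurements must differ in fewer than $r$ coordinates (Theorems~\ref{beyond} and~\ref{opt}). For $r\ge4$ this ratio exceeds $1/2$.

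Section 2 proves the Littlewood--Offord theorem. Section 3 applies it to matrices under erasures and to the Johnson--Lindenstrauss lemma. Section 4 lists what remains open.

\section{On $k$-wise Independent Bernoulli Random Variables}

Throughout, $\sigma=(\sigma_i)$ is a vector of independent symmetric signs, and $g$ is an independent standard normal variable with density $\gamma$. The letters $c,C$ denote positive absolute constants unless a dependence is indicated. Set
\[
\rho_r=2^{-r}\binom r{\lfloor r/2\rfloor},\qquad
\lambda_j=\prod_{i=1}^j\frac{2i}{2i+1},\qquad
L(k,r)=\max\{\rho_r,\lambda_{\lfloor k/4\rfloor}\}.
\]
The sequence $\lambda_0,\lambda_1,\dots$ begins $1,\frac23,\frac8{15},\frac{16}{35}$, so $\beta_k=1-L(k,1)$. By Wallis's formula,
\begin{equation}\label{wallis}
\rho_r\sim\sqrt{2/(\pi r)},\qquad \lambda_{\lfloor k/4\rfloor}\sim\sqrt{\pi/k}.
\end{equation}
Let $\Delta_r(a)$ be the Euclidean distance from $a$ to the set of vectors with fewer than $r$ non-zero entries. In particular $\Delta_1(a)=\|a\|_2$.

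\begin{thm}[\textbf{Littlewood--Offord theorem under limited independence}]\label{LO}
There is an absolute constant $k_0$ with the following property. Let $k\ge2$ and $r\ge1$ satisfy
\begin{equation}\label{range}
r\le2\quad\text{or}\quad k\le11\quad\text{or}\quad k\ge k_0 .
\end{equation}
Then
\[
\sup\PP(\ip Xa=t)=L(k,r),
\]
where the supremum is over all $m$, all $k$-wise Bernoulli vectors $X\in\{\pm1\}^m$, all $a\in\R^m$ with $\|a\|_0\ge r$, and all $t\in\R$. Moreover, for each $\eta\in(0,1)$ there is $\tau=\tau(k,\eta)>0$ such that all these $X$ and $a$ satisfy
\begin{equation}\label{smallball}
\PP\big(|\ip Xa|\le\tau\Delta_r(a)\big)\le L(k,r)+\eta .
\end{equation}
\end{thm}

The proof occupies the rest of this section.

\subsection{The Gaussian Moment Problem and an Example}

Let $H_l$ be the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum_lH_l(x)t^l/l!$. They are orthogonal with respect to $\gamma$, and $\E H_l(g)^2=l!$. Define
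\begin{equation}\label{Pj}
P_j(x)=\frac{H_{2j+1}(x)}{xH_{2j+1}'(0)}=\sum_{l=0}^j\binom jl\frac{(-x^2)^l}{(2l+1)!!}.
\end{equation}
The next lemma is classical. It identifies $\lambda_j$ as the value at $0$ of the Christoffel function of $\gamma$, see \cite{Ak}.

\begin{lem}\label{herm}
For every $j\ge0$:
\begin{enumerate}[(i)]
\item $\E P_j(g)^2=\E\, g^2P_j(g)^2=\lambda_j$.
\item $\E R(g)^2\ge\lambda_jR(0)^2$ for every real polynomial $R$ of degree at most $2j+1$.
\item $|P_j(x)|\le e^{\sqrt{2j}|x|}$ and $(2j+1)x^2P_j(x)^2\le e^{x^2}$ for all $x\in\R$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\deg R\le2j+1$, then $(R(x)-R(0))/x$ is orthogonal to $H_{2j+1}$. Hence
\[
\E P_j(g)R(g)=R(0)\,\E P_j(g).
\]
For $R=\sum_{l\le2j}H_l(0)H_l/l!$, the left side is $P_j(0)=1$, and $R(0)=\sum_{l\le j}\binom{2l}l4^{-l}=1/\lambda_j$. So $\E P_j(g)=\lambda_j$. Taking $R=P_j$ gives $\E P_j(g)^2=\lambda_j$, and the Cauchy--Schwarz inequality gives (ii). Also $\E\, g^2P_j(g)^2=(2j+1)!/((2j+1)!!)^2=\lambda_j$.

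By \eqref{Pj}, $|P_j(x)|\le\sum_l(2jx^2)^l/(2l+1)!\le e^{\sqrt{2j}|x|}$. Finally, $h=xP_j$ solves $h''-xh'+(2j+1)h=0$. The function $G=h'^2+(2j+1)h^2$ therefore satisfies $G(0)=1$ and $G'=2xh'^2\le2xG$ for $x\ge0$. As $G$ is even, $G(x)\le e^{x^2}$ for all $x$.
\end{proof}

We now produce the example, by the duality method of \cite{BGP}.

\begin{lem}\label{example}
Let $k\ge2$, $j=\lfloor k/4\rfloor$ and $\eta>0$. For every sufficiently large even $\ell$ there is a $k$-wise Bernoulli vector $X\in\{\pm1\}^\ell$ with $\PP(X_1+\dots+X_\ell=0)>\lambda_j-\eta$.
\end{lem}

\begin{proof}
Let $\Lambda_\ell\le1$ be the maximum of this probability. By linear programming duality, $\Lambda_\ell=\E G(\sigma)$ for some polynomial $G$ of degree at most $k$ which dominates the indicator of $\{\sum z_i=0\}$ on $\{\pm1\}^\ell$. After averaging over permutations we may write $G(z)=F_\ell(\ell^{-1/2}\sum z_i)$ with $\deg F_\ell\le k$.

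Suppose that $\Lambda_\ell\le\lambda_j-\eta$ for infinitely many even $\ell$. The possible values of $\ell^{-1/2}\sum\sigma_i$ become dense in $\R$, and its moments converge to those of $g$. The coefficients of $F_\ell$ must stay bounded. Otherwise, dividing by their largest modulus and passing to a limit would give a non-zero polynomial $F\ge0$ with $\E F(g)=0$.

So a subsequence converges to a polynomial $F\ge0$ with $F(0)\ge1$ and $\E F(g)\le\lambda_j-\eta$. But $F$ is a sum of squares of polynomials of degree at most $\lfloor k/2\rfloor\le2j+1$. Lemma~\ref{herm}(ii) gives $\E F(g)\ge\lambda_j$, a contradiction.
\end{proof}

\subsection{Four, Eight and Twelve Moments}

The polynomial $P_3$ cannot give the bound $1/2$. Indeed, $(\sigma_1+\sigma_2)/\sqrt2$ already vanishes with probability $1/2$, so a test polynomial must vanish at $\pm\sqrt2$. We use
\[
Q(x)=\Big(1-\frac{x^2}2\Big)\Big(1-\frac{x^2}5\Big)\Big(1-\frac{x^2}{14}\Big).
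\]

\begin{prop}\label{twelve}
Let $\|a\|_2=1$ and $S=\ip\sigma a$. Then
\[
\E P_1(S)^2\le\tfrac23,\qquad \E P_2(S)^2\le\tfrac8{15},\qquad \E Q(S)^2\le\tfrac12 .
\]
Consequently, every $k$-wise Bernoulli vector $X$ satisfies
\begin{equation}\label{trunc}
\E\min\Big\{1,\frac{54}{35}\ip Xa^2\Big\}\ge\beta_k .
\end{equation}
\end{prop}

\begin{proof}
Put $w_i=a_i^2$ and $p_l=\sum_iw_i^l$, so that $p_1=1$. The cumulants of a symmetric sign of orders $4,6,8,10,12$ are $-2,\,16,\,-272,\,7936,\,-353792$. Expanding $\E e^{tS-t^2/2}$, we find that $h_l=\E H_l(S)$ satisfies
\begin{gather*}
h_2=0,\qquad h_4=-2p_2,\qquad h_6=16p_3,\qquad h_8=140p_2^2-272p_4,\\
h_{10}=7936p_5-6720p_2p_3,\\
h_{12}=-353792p_6+269280p_2p_4+118272p_3^2-46200p_2^3 .
\end{gather*}
The three squares have the Hermite expansions
\begin{align*}
9P_1^2&=H_4+6,\\
225P_2^2&=H_8+8H_6+40H_4+120,\\
19600Q^2&=H_{12}+24H_{10}+252H_8+980H_6+2949H_4-1836H_2+9442 .
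\end{align*}
The first inequality is now clear. For the second, $p_2^2\le p_1p_3=p_3$ gives
\[
225\,\E P_2(S)^2\le120-\sum_iw_i^2\,(80-268w_i+272w_i^2)\le120,
\]
because the quadratic has negative discriminant.

For the third, multiply each term by a power of $p_1=1$ to obtain a form of degree six in the $w_i$. Let brackets denote monomial symmetric polynomials, with each distinct monomial counted once. For example, $[51]=\sum_{i\ne l}w_i^5w_l$ and $[33]=\sum_{i<l}w_i^3w_l^3$. Collecting terms gives the identity
\begin{align*}
9800-19600\,\E Q(S)^2={}&7096[6]+16044[51]-7080[42]-32120[33]\\
&+53964[411]+88968[321]+203904[222]+90432[3111]\\
&+64872[2211]+270432[21111]+257760[111111].
\end{align*}
Comparing the terms in each pair of variables shows that $[51]\ge[42]\ge2[33]$. So the right side is at least
\begin{equation}\label{rest}
7096\big([6]-2[33]\big)+88968[321].
\end{equation}
Order the variables so that $w_1\ge w_2\ge\cdots$. Then $w_1^3w_2^3\le\frac12[6]$. If $i<l$ and $l\ge3$, choose $i'\in\{1,2\}\setminus\{i\}$, so that $w_i^3w_l^3\le w_i^3w_l^2w_{i'}$. Different pairs $(i,l)$ give different monomials of $[321]$. Hence $[33]\le\frac12[6]+[321]$, and \eqref{rest} is non-negative.

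It remains to prove \eqref{trunc}, which is trivial for $k\le3$. For $4\le k\le7$, $8\le k\le11$ and $k\ge12$, let $F$ be $P_1^2$, $P_2^2$ and $Q^2$ respectively. Since $\deg F\le k$, we have $\E F(\ip Xa)\le1-\beta_k$. In each case $F(x)=\prod_i(1-c_ix^2)^2$ with $c_i>0$, and $2\sum c_i$ equals $\frac23$, $\frac43$ or $\frac{54}{35}$. Thus $F(x)\ge\max\{0,1-\frac{54}{35}x^2\}$, which gives \eqref{trunc}.
\end{proof}

\subsection{An Exact Comparison with the Gaussian Distribution}

For large $k$, we first treat coefficient vectors that are well spread. The conclusion has no error term, so a central limit theorem alone does not suffice. As in Eaton's comparison inequality \cite{Ea}, we reduce the problem to the sign of a fourth derivative. Here that derivative changes sign, and we show that it is positive on average.

\begin{prop}\label{regular}
There is an absolute constant $\epsilon\in(0,\frac12)$ with the following property. If $j\ge1/\epsilon$, $\|a\|_2=1$ and
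\[
\sum_{i:\ a_i^2>\epsilon/j}a_i^2\le\epsilon,
\]
then $\E P_j(\ip\sigma a)^2\le\lambda_j$.
\end{prop}

\begin{proof}
Put $d=2j$ and $F=P_j^2$, so that $\deg F=2d$. In this proof $o(1)$ denotes a quantity which tends to $0$ with $\epsilon$, uniformly in all other parameters.

\smallskip
\emph{Step 1: interpolation.} For $t\in[0,1]$ let $S_t=\sqrt t\ip\sigma a+\sqrt{1-t}\,g$. Let $U$ be an independent variable with density $\frac34(1-u^2)$ on $[-1,1]$. It satisfies $\cosh w-w^{-1}\sinh w=\frac13w^2\,\E e^{wU}$. Differentiating
\[
\E e^{zS_t}=\prod_i\cosh(\sqrt t\,a_iz)\,e^{(1-t)a_i^2z^2/2}
\]
gives $\frac{\mathrm d}{\mathrm dt}\E e^{zS_t}=-\frac t6\sum_ia_i^4z^4\,\E e^{zW_{i,t}}$, where $W_{i,t}$ is $S_t$ with $\sigma_i$ replaced by $U$. Comparing powers of $z$, we get
\[
\frac{\mathrm d}{\mathrm dt}\E F(S_t)=-\frac t6\sum_ia_i^4\,\E F^{(4)}(W_{i,t}).
\]
Since $\E F(S_0)=\lambda_j$, it suffices to prove $\E F^{(4)}(W)\ge0$ for each $W=W_{i,t}$.

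\smallskip
\emph{Step 2: tilting.} Let $M(z)=\E e^{zW}$. Then $M(y)\le e^{y^2/2}$ for real $y$. Call an index $l\ne i$ \emph{small} if $a_l^2\le\epsilon/j$. The other indices, including $i$, have $\sum a_l^2\le2\epsilon$.

For $|y|\le11\sqrt d$, change the probability measure by the density $e^{yW}/M(y)$. The summands of $W$ remain independent, and the Gaussian summand keeps its variance $1-t$. A small summand has variance $ta_l^2/\cosh^2(\sqrt t\,a_ly)=(1-o(1))ta_l^2$. The remaining summands have total variance at most $2\epsilon$. Hence
\begin{equation}\label{var}
(\ln M)''(y)=1-o(1)\qquad(|y|\le11\sqrt d).
\end{equation}
Let $\varphi_y$ be the characteristic function of the centred variable $W-(\ln M)'(y)$ under the new measure. By the Lindeberg central limit theorem, $\varphi_y(\xi)=e^{-\xi^2/2}+o(1)$ on every fixed bounded interval. Furthermore, for $|\xi|\le200\sqrt d$ and small $\epsilon$,
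\begin{equation}\label{phi}
|\varphi_y(\xi)|^2\le e^{-(1-t)\xi^2}\prod_{l\text{ small}}\Big(1-\frac{\sin^2(\sqrt t\,a_l\xi)}{\cosh^2(\sqrt t\,a_ly)}\Big)\le e^{-\xi^2/2}.
\end{equation}

\smallskip
\emph{Step 3: smoothing without changing moments.} Let $\nu=10^{-4}$ and
\[
K(z)=e^{\nu z^2}\sum_{l=0}^d\frac{(-\nu z^2)^l}{l!}.
\]
Then $K(z)=\int e^{zx}\kappa(x)\,\mathrm dx$, where $\kappa$ is a real linear combination of derivatives of a Gaussian density. As $K(z)=1+O(z^{2d+2})$ near $0$, convolution with $\kappa$ fixes polynomials of degree at most $2d$. So $\psi(x)=\E\kappa^{(4)}(x-W)$ satisfies
\[
\E F^{(4)}(W)=\int F(x)\psi(x)\,\mathrm dx .
\]
For every real $y$, Fourier inversion gives
\begin{equation}\label{inv}
\psi(x)=\frac1{2\pi}\int z^4K(z)M(z)e^{-zx}\,\mathrm d\xi,\qquad z=y+\ii\xi .
\end{equation}
Put $u=\nu|z|^2$. The inequality $\sum_{l\le d}u^l/l!\le2^de^{u/2}$ and Taylor's remainder bound give
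\begin{gather}
|K(z)|\le2^d\exp\big(\tfrac32\nu y^2-\tfrac12\nu\xi^2\big),\label{K1}\\
|K(z)-1|\le e^{2u}\frac{u^{d+1}}{(d+1)!}\le2^{-d}\qquad\text{if }u\le d/10.\label{K2}
\end{gather}

\smallskip
\emph{Step 4: a lower bound for $\psi$.} Let $|x|\le10\sqrt d$. By \eqref{var} and $(\ln M)'(0)=0$, the equation $(\ln M)'(y)=x$ has a solution $y=(1+o(1))x$ with $|y|\le11\sqrt d$. We claim that
\[
|K(y+\ii\xi)\varphi_y(\xi)|\le2e^{-\nu\xi^2/4}\qquad(\xi\in\R).
\]
For $|\xi|\le10\sqrt d$ this follows from \eqref{phi} and \eqref{K2}. For $10\sqrt d\le|\xi|\le200\sqrt d$, \eqref{phi} and \eqref{K1} give the bound $e^{d-\xi^2/4}\le e^{-\xi^2/5}$. For $|\xi|\ge200\sqrt d$, \eqref{K1} gives the bound $e^{d-\nu\xi^2/2}\le e^{-\nu\xi^2/4}$.

In \eqref{inv} we have $M(z)e^{-zx}=M(y)e^{-xy}\varphi_y(\xi)$. Expand $(y+\ii\xi)^4$ in powers of $y$ and apply dominated convergence to each coefficient. This yields
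\[
\psi(x)=\frac{M(y)e^{-xy}}{\sqrt{2\pi}}\Big(y^4-6y^2+3+o(1)(1+y^4)\Big).
\]
By convexity, $y$ minimizes $M(y)e^{-xy}$, so this factor is at most $M(x)e^{-x^2}\le e^{-x^2/2}$. For $|x|\le\frac12$ it equals $(1-o(1))e^{-x^2/2}$, by \eqref{var}. The polynomial $y^4-6y^2+3$ is at least $-6$ on $\R$ and at least $\frac{25}{16}$ on $[-\frac12,\frac12]$. Therefore, for small $\epsilon$,
\[
\psi(x)\ge\gamma(x)\quad(|x|\le\tfrac12),\qquad \psi(x)\ge-7\gamma(x)\quad(|x|\le10\sqrt d).
\]

For $|x|\ge10\sqrt d$, take $y=x$ in \eqref{inv}. Then \eqref{K1} gives $|\psi(x)|\le C2^de^{-x^2/3}$. In this range $2^d\le e^{x^2/100}$, and $F(x)\le e^{x^2/5}$ by Lemma~\ref{herm}(iii). Hence $F(x)|\psi(x)|\le Ce^{-x^2/10}$.

\smallskip
\emph{Step 5: conclusion.} These bounds and $\int F\gamma=\lambda_j$ give
\[
\int F\psi\ge\lambda_j-8\int_{|x|>1/2}F\gamma-Ce^{-10d}.
\]
By Lemma~\ref{herm}(i), $\int_{|x|>4}F\gamma\le\lambda_j/16$. By Lemma~\ref{herm}(iii), $F(x)\le C/d$ for $\frac12\le|x|\le4$. So $\int F\psi\ge\lambda_j/2-C/d$. Since $\lambda_j\ge cd^{-1/2}$ and $d\ge2/\epsilon$, this is positive when $\epsilon$ is small enough.
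\end{proof}

\subsection{Linear Combinations with Arbitrary Coefficients}

The remaining coefficient vectors are handled by Fourier analysis. Define
\[
\chi(u)=\begin{cases}2\sin^2u,&|u|\le\pi/4,\\ 1,&|u|\ge\pi/4.\end{cases}
\]
Note that $u^2\le\chi(u)\le2u^2$ for $|u|\le\pi/4$. In the next lemma we condition on the signs with large coefficients, as in \cite{DGJSV}, and then use the usual residual estimate for a Galerkin approximation.

\begin{lem}\label{cf}
Let $k$ be sufficiently large, let $X$ be a $k$-wise Bernoulli vector, and suppose that $\sum_i\chi(a_i)\le k-k^{2/3}$. Then
\[
\Big|\E e^{\ii\xi\ip Xa}-\prod_i\cos(a_i\xi)\Big|\le\frac1k\qquad(|\xi|\le2).
\]
\end{lem}

\begin{proof}
Let $h<k$ be the number of indices with $|a_i|>\pi/4$. The corresponding signs are independent. Conditionally on them, the other signs form a $(k-h)$-wise Bernoulli vector. Let $S(z)=\sum a_iz_i$ be the sum over these other indices, for which $\sum a_i^2\le k$. It suffices to show that, for $|t|\le1$, the values of $\E_\mu e^{2\ii tS}$ under any two $(k-h)$-wise Bernoulli laws $\mu$ differ by at most $1/k$.

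Put $D=\lfloor(k-h)/2\rfloor$. On the cube, expand
\[
e^{\ii tS}=\prod_i\big(\cos(a_it)+\ii z_i\sin(a_it)\big)=\sum_lu_l(t),
\]
where $u_l(t)$ is multilinear and homogeneous of degree $l$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform measure. Then $\|u_l(t)\|^2=\PP(N_t=l)$, where $N_t$ is a sum of independent indicators with means $\sin^2(a_it)$. For $|t|\le1$ we have $\E N_t\le(k-h-k^{2/3})/2$. Bernstein's inequality gives
\[
\|u_{D-1}(t)\|+\|u_D(t)\|\le2e^{-ck^{1/3}}.
\]

Multiplication by $S$ equals $A+A^*$. Here $A$ raises the degree by one, and acts on coefficients by $(Af)_I=\sum_{i\in I}a_if_{I\setminus\{i\}}$. By the Cauchy--Schwarz inequality, its norm from degree $D-1$ to degree $D$ is at most $(D\sum a_i^2)^{1/2}\le k$. Since $u_l'=\ii(Au_{l-1}+A^*u_{l+1})$, the truncation $v=\sum_{l<D}u_l$ satisfies
\[
v'-\ii Sv=\ii(A^*u_D-Au_{D-1}),\qquad v(0)=1 .
\]
The right side has degree at most $D$, and $2D\le k-h$. Its norm in $L^2(\mu)$ is therefore the same as for the uniform measure, hence at most $\zeta=2ke^{-ck^{1/3}}$. Integrating $(e^{-\ii tS}v)'=e^{-\ii tS}(v'-\ii Sv)$ gives $\|v(t)-e^{\ii tS}\|_{L^2(\mu)}\le\zeta$. Consequently
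\[
|\E_\mu e^{2\ii tS}-\E_\mu v(t)^2|\le\zeta(2+\zeta)\le\frac1{2k}.
\]
Finally, $\E_\mu v(t)^2$ does not depend on $\mu$, because $v(t)^2$ has degree less than $2D$.
\end{proof}

\begin{prop}\label{large}
There is an absolute constant $k_0$ with the following property. For $k\ge k_0$ and $\eta>0$ there is $\tau_1=\tau_1(k,\eta)>0$ such that
\[
\PP\big(|\ip Xa|\le\tau_1\Delta_{k+1}(a)\big)\le\lambda_{\lfloor k/4\rfloor}+\eta
\]
for every $k$-wise Bernoulli vector $X$ and every $a$ with $\|a\|_0>k$.
\end{prop}

\begin{proof}
Let $j=\lfloor k/4\rfloor$ and $k'=k-k^{2/3}$. Here $o(1)$ refers to $k\to\infty$. Discard the zero coefficients. Since $\|a\|_0>k$ and $\chi$ is continuous, we can rescale $a$ so that $\sum\chi(a_i)=k'$. Fewer than $k$ coefficients then exceed $\pi/4$ in modulus, and the squares of the others sum to at most $k$. Hence $\Delta_{k+1}(a)\le\sqrt k$.

The function $f(x)=(\sin x/x)^2$ is the characteristic function of the probability measure $\mu$ with density $\frac12(1-|\xi|/2)$ on $[-2,2]$. By Lemma~\ref{cf},
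\begin{equation}\label{fejer}
\E f(\ip Xa)\le I+\frac1k,\qquad I=\int\prod_i|\cos(a_i\xi)|\,\mathrm d\mu(\xi).
\end{equation}
We shall use $0\le\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. With $\epsilon$ from Proposition~\ref{regular}, put
\[
\delta=\frac\epsilon{100},\qquad J=\{i:a_i^2\ge\epsilon\},\qquad V_0=\sum_{i\notin J}a_i^2,\qquad V_1=\sum_{i\in J}a_i^2 .
\]
As $\epsilon<\frac12$, we have $|a_i|<\pi/4$ for $i\notin J$.

\smallskip
\emph{Case 1: $\sum_{i\in J}\chi(a_i)\ge\delta k$.} Let $v_i=\min\{a_i^2,\pi^2/16\}$ and $V=\sum v_i$. Then $2v_i\ge\chi(a_i)$ for all $i$. Since $u^2/\sin^2u\ge1+u^2/3$ on $(0,\pi/4]$, we have $2v_i\ge(1+\epsilon/3)\chi(a_i)$ for $i\in J$. So $2V\ge k'+\epsilon\delta k/3$. H\"older's inequality, used as in \cite{Ha}, gives
\[
I\le\max_i\int|\cos(a_i\xi)|^{V/v_i}\,\mathrm d\mu(\xi).
\]
If $|a_i|\le\pi/4$, the integral is at most $\frac12\int_\R e^{-V\xi^2/2}\,\mathrm d\xi=\sqrt{\pi/(2V)}$. If $|a_i|>\pi/4$, let $q$ be the largest even integer not exceeding $16V/\pi^2$. The integral is then at most
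\[
\int\cos^q(a_i\xi)\,\mathrm d\mu(\xi)=\E f\big(a_i(\sigma_1+\dots+\sigma_q)\big)\le\rho_q\sum_{l\in\mathbb Z}f(2a_il)\le2\rho_q .
\]
Here we used that $\sum_lf(\vartheta l)$ equals $\pi/\vartheta$ for $0<\vartheta\le\pi$, by Poisson summation, and is at most $1+\pi^2/(3\vartheta^2)$ for $\vartheta>\pi$. By \eqref{wallis}, $2\rho_q=(1+o(1))\sqrt{\pi/(2V)}$. Thus
\begin{equation}\label{case1}
I\le(1+o(1))\,(1+\epsilon\delta/3)^{-1/2}\sqrt{\pi/k}.
\end{equation}

In the two remaining cases we assume $\sum_{i\in J}\chi(a_i)<\delta k$, so that $2V_0\ge k'-\delta k$.

\smallskip
\emph{Case 2: $V_1\ge\epsilon V_0$.} Let $Y=V_0^{-1/2}\sum_{i\in J}a_i(\sigma_i+\sigma_i')$, where $\sigma'$ is an independent copy of $\sigma$. By the Cauchy--Schwarz inequality,
\[
I\le\sqrt{\frac\pi{2V_0}}\;\E\prod_{i\in J}\big|\cos(a_ig/\sqrt{V_0})\big|\le\sqrt{\frac\pi{2V_0}}\,\big(\E e^{-Y^2/2}\big)^{1/2}.
\]
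We have $\E Y^2\ge2\epsilon$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives $\PP(Y^2\ge\epsilon)\ge\frac1{12}$, so $\E e^{-Y^2/2}\le1-\epsilon/48$. Thus
\begin{equation}\label{case2}
I\le(1+o(1))\Big(\frac{1-\epsilon/48}{1-\epsilon/100}\Big)^{1/2}\sqrt{\pi/k}.
\end{equation}

Both \eqref{case1} and \eqref{case2} gain a fixed factor over $\sqrt{\pi/k}$. So in Cases 1 and 2, \eqref{wallis} and \eqref{fejer} give $\E f(\ip Xa)\le\lambda_j$ for large $k$. Since $f\ge0$, $f(0)=1$ and $\Delta_{k+1}(a)\le\sqrt k$, the claim follows from Markov's inequality and the continuity of $f$.

\smallskip
\emph{Case 3: $V_1<\epsilon V_0$.} For large $k$ we have $\|a\|_2^2\ge V_0\ge k/4\ge j\ge1/\epsilon$. The unit vector $\tilde a=a/\|a\|_2$ satisfies $\tilde a_i^2<\epsilon/j$ for $i\notin J$, and $\sum_{i\in J}\tilde a_i^2<\epsilon$. As $\deg P_j^2=4j\le k$, Proposition~\ref{regular} gives $\E P_j(\ip X{\tilde a})^2\le\lambda_j$. Since $P_j(0)=1$ and $\Delta_{k+1}(a)\le\|a\|_2$, Markov's inequality again gives the claim.
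\end{proof}

We also need Erd\H{o}s's theorem \cite{Er}: if at least $r$ of the $a_i$ have modulus at least $u>0$, then $\ip\sigma a$ lies in any given open interval of length $2u$ with probability at most $\rho_r$.

\begin{proof}[Proof of Theorem~\ref{LO}]
We first prove \eqref{smallball}. If $r\le2$ or $k\le11$, then $L(k,r)=1-\beta_k$. By \eqref{trunc},
\[
\PP(|\ip Xa|>\tau\|a\|_2)\ge\beta_k-\tfrac{54}{35}\tau^2,
\]
and this suffices because $\Delta_r(a)\le\|a\|_2$.

Now let $k\ge k_0$. Put $\delta=\sqrt\eta/(4\sqrt k)$ and $\tau=\min\{\tau_1\delta,1/(4\sqrt k)\}$, and write $\Delta=\Delta_r(a)>0$. If $\Delta_{k+1}(a)\ge\delta\Delta$, then Proposition~\ref{large} applies.

Otherwise $r\le k$. Order the coefficients so that $|a_1|\ge|a_2|\ge\cdots$. Then $\Delta^2\le ka_r^2+\delta^2\Delta^2$, so $|a_r|>\Delta/(2\sqrt k)$. By Chebyshev's inequality,
\[
\PP\Big(\Big|\sum_{i>k}a_iX_i\Big|>\frac\Delta{4\sqrt k}\Big)\le16k\delta^2=\eta .
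\]
Outside this event, $|\ip Xa|\le\tau\Delta$ forces $|\sum_{i\le k}a_iX_i|<|a_r|$. The signs in this sum are independent, so by Erd\H{o}s's theorem the last event has probability at most $\rho_r$. This proves \eqref{smallball}.

Letting $\eta\to0$ gives $\PP(\ip Xa=0)\le L(k,r)$. For general $t$, apply this to the coefficients $(-t,a)$ and the $k$-wise Bernoulli vector $(\sigma_0,\sigma_0X)$, where $\sigma_0$ is an independent sign. Finally, the supremum is at least $\rho_r$, as the sum of $r$ independent signs shows, and at least $\lambda_{\lfloor k/4\rfloor}$ by Lemma~\ref{example}.
\end{proof}

\begin{rem}
Let $r$ be large. By Lemma~\ref{example} and Theorem~\ref{LO}, Erd\H{o}s's bound $\PP(\ip Xa=t)\le\rho_r$ holds for all $k$-wise Bernoulli vectors and all $a$ with $\|a\|_0\ge r$ if and only if $\lambda_{\lfloor k/4\rfloor}\le\rho_r$. By \eqref{wallis}, the least such $k$ is $(\pi^2/2+o(1))r$.
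\end{rem}

\section{$k$-wise Bernoulli Matrices under Arbitrary Erasure of Rows}

In this section $\Phi\in\R^{n\times m}$ is a $k$-wise Bernoulli matrix. Its rows $\phi_1,\dots,\phi_n$ are copies of $X$, and $1\le s\le m$.

\subsection{Auxiliary Results}

We pass from one vector to all sparse vectors by the small-ball method, in the form used by Lecu\'e and Mendelson \cite{LM}.

\begin{lem}\label{vc}
There is an absolute constant $C_0$ such that the following holds. If $\eta\in(0,1)$ and
\begin{equation}\label{rows}
n\ge C_0\eta^{-2}s\ln(em/s),
\end{equation}
then, with probability at least $1-e^{-\eta^2n/2}$,
\[
\frac1n\#\{i:|\ip{\phi_i}x|>t\}\ge\PP(|\ip Xx|>t)-\eta\qquad\text{for all }t>0\text{ and }\|x\|_0\le s .
\]
\end{lem}

\begin{proof}
Each set $\{z:|\ip zx|>t\}$ is a union of two halfspaces depending on the same $s$ coordinates. Suppose that these sets shatter $v\ge s+1$ points. Halfspaces in $\R^s$ have VC dimension $s+1$, so the Sauer--Shelah lemma gives $2^v\le\binom ms(ev/(s+1))^{2(s+1)}$. Hence the class has VC dimension at most $Cs\ln(em/s)$.

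For a class of VC dimension $v\ge1$, the largest deviation of the empirical frequencies from the probabilities has expectation at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{V2}. This is at most $\eta/2$ if $C_0$ is large. Changing one row changes the largest deviation by at most $1/n$, so the bounded differences inequality completes the proof.
\end{proof}

The rows of $\Phi$ are isotropic because $k\ge2$. The upper estimate is therefore a special case of the RIP for independent isotropic sub-gaussian rows.

\begin{lem}[{\cite[Theorem 5.65]{V1}}]\label{rip}
Let $\Phi$ be $b$-sub-gaussian and $\eta\in(0,1)$. There are $C_b,c_b>0$, depending only on $b$, such that if $n\ge C_b\eta^{-2}s\ln(em/s)$, then with probability at least $1-2e^{-c_b\eta^2n}$,
\[
(1-\eta)\|x\|_2^2\le\tfrac1n\|\Phi x\|_2^2\le(1+\eta)\|x\|_2^2\qquad\text{for all }\|x\|_0\le s .
\]
\end{lem}

\subsection{Main Results}

Recall the ratios $\beta_k$ from \eqref{betak}. The constants $C_b,c_b$ may change from one statement to the next.

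\begin{thm}[\textbf{the SRIP below the critical ratio}]\label{srip}
Let $k\ge4$, $0\le\beta<\beta_k$ and $0<\eta<\beta_k-\beta$. Put $\theta=\frac{35}{54}(\beta_k-\beta-\eta)$.
\begin{enumerate}[(i)]
\item If \eqref{rows} holds, then with probability at least $1-e^{-\eta^2n/2}$,
\[
\tfrac1n\|\Phi_Tx\|_2^2\ge\theta\|x\|_2^2\qquad\text{for all }\|x\|_0\le s\text{ and }|T^c|\le\beta n .
\]
\item If $\Phi$ is $b$-sub-gaussian and $n\ge C_b\eta^{-2}s\ln(em/s)$, then with probability at least $1-3e^{-c_b\eta^2n}$ the matrix $n^{-1/2}\Phi$ has the SRIP of order $s$ and level $[\theta,1+\eta,\beta]$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $h(u)=\min\{1,\frac{54}{35}u^2\}$, and let $x$ be a unit vector with $\|x\|_0\le s$. Integrate the inequality of Lemma~\ref{vc} over the level sets of $h$ and use \eqref{trunc}. This gives
\begin{equation}\label{emp}
\frac1n\sum_{i=1}^nh(\ip{\phi_i}x)\ge\beta_k-\eta .
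\end{equation}
Each term of the sum is at most $1$. So whenever $|T^c|\le\beta n$,
\[
\frac{54}{35}\cdot\frac1n\|\Phi_Tx\|_2^2\ge\frac1n\sum_{i\in T}h(\ip{\phi_i}x)\ge\beta_k-\eta-\beta .
\]
This proves (i). Part (ii) follows from (i), Lemma~\ref{rip} and $\|\Phi_Tx\|_2\le\|\Phi x\|_2$.
\end{proof}

\begin{rem}
Let $A$ be an $n\times m$ orthogonal array of strength $12$ with entries $\pm1$. This means that a uniformly chosen row is a $12$-wise Bernoulli vector. Then \eqref{emp} holds with $\eta=0$, so $n^{-1/2}A$ has the SRIP of order $m$ and level $[\frac{35}{54}(\frac12-\beta),1,\beta]$ for every $\beta<\frac12$. The linear dependence on $\frac12-\beta$ cannot be improved. Indeed, for $s\ge2$ the vectors $e_1\pm e_2$ force $\theta\le1-2\beta+2/n$ for every matrix with entries $\pm n^{-1/2}$.
\end{rem}

Above the ratio $1/2$, some sparse signals are necessarily lost. The next theorem limits the number of non-zero entries that a lost signal can have.

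\begin{thm}[\textbf{stability up to $r-1$ coordinates}]\label{beyond}
Let $k\ge2$ and $r\ge1$ satisfy \eqref{range}, and let $0\le\beta<1-L(k,r)$. Put $\eta=\frac13(1-L(k,r)-\beta)$, and let $\tau=\tau(k,\eta)$ be as in Theorem~\ref{LO}. If \eqref{rows} holds, then with probability at least $1-e^{-\eta^2n/2}$,
\[
\tfrac1n\|\Phi_Tx\|_2^2\ge\eta\tau^2\Delta_r(x)^2\qquad\text{for all }\|x\|_0\le s\text{ and }|T^c|\le\beta n .
\]
On this event, if $\|x\|_0,\|x'\|_0\le s/2$ and $\Phi_Tx=\Phi_Tx'$ for such a set $T$, then $\|x-x'\|_0<r$.
\end{thm}

\begin{proof}
We may assume $\Delta_r(x)>0$. By \eqref{smallball} and Lemma~\ref{vc}, at least $(1-L(k,r)-2\eta)n=(\beta+\eta)n$ rows satisfy $|\ip{\phi_i}x|>\tau\Delta_r(x)$. At least $\eta n$ of them lie in $T$. For the last assertion, apply the inequality to $x-x'$.
\end{proof}

We now show that the ratio in Theorem~\ref{srip} is optimal (take $r=1$), and that so is the ratio in Theorem~\ref{beyond} for even $r$.

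\begin{thm}[\textbf{failure above the critical ratio}]\label{opt}
Let $k\ge2$, let $r=1$ or let $r$ be even, and let $1-L(k,r)<\beta<1$. There are $\ell\in\mathbb N$ and $\alpha>0$, depending only on $k,r,\beta$, with the following property. For all $m\ge\ell$ and $n\ge1$ there exist a $\sqrt\ell$-sub-gaussian $k$-wise Bernoulli matrix $\Phi\in\R^{n\times m}$ and a fixed vector $x$ with $r\le\|x\|_0\le\ell$ such that
\[
\PP\big(\Phi_Tx=0\text{ for some }T\text{ with }|T^c|\le\beta n\big)\ge1-e^{-\alpha n}.
\]
\end{thm}

\begin{proof}
There are an even $\ell\ge r$ and a $k$-wise Bernoulli vector $(X_1,\dots,X_\ell)$ with
\[
p:=\PP(X_1+\dots+X_\ell\ne0)<\beta .
\]
If $L(k,r)=\rho_r$, take $\ell=\max\{r,2\}$ independent signs. Otherwise use Lemma~\ref{example}.

Append $m-\ell$ independent signs to obtain a $k$-wise Bernoulli vector $X\in\{\pm1\}^m$. The sum $\sum_{i\le\ell}a_iX_i$ is centred and bounded by $(\ell\sum_{i\le\ell}a_i^2)^{1/2}$. By Hoeffding's lemma, the matrix with rows distributed as $X$ is $\sqrt\ell$-sub-gaussian.

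Let $x=e_1+\dots+e_\ell$ and $T=\{i:\ip{\phi_i}x=0\}$. Then $|T^c|$ is binomial with parameters $n$ and $p$. Hoeffding's inequality gives the claim with $\alpha=2(\beta-p)^2$.
\end{proof}

By Lemma~\ref{rip}, these examples have the ordinary RIP with $O(s\ln(em/s))$ rows, where the constant depends on $\ell$. Their failure is caused by the erasures alone.

\begin{thm}[\textbf{robust Johnson--Lindenstrauss lemma}]
Let $k,\beta,\eta,\theta$ be as in Theorem~\ref{srip}, let $\Phi$ be $b$-sub-gaussian, and let $x_1,\dots,x_N\in\R^m$. With probability at least $1-N^2e^{-c_b\eta^2n}$,
\[
\theta\|x_i-x_l\|_2^2\le\tfrac1n\|\Phi_T(x_i-x_l)\|_2^2\le(1+\eta)\|x_i-x_l\|_2^2
\]
for all $i,l$ and all $T$ with $|T^c|\le\beta n$.
\end{thm}

\begin{proof}
Fix a unit vector $x$. By \eqref{trunc} and Hoeffding's inequality, \eqref{emp} fails with probability at most $e^{-2\eta^2n}$. By Bernstein's inequality for the sub-exponential variables $\ip{\phi_i}x^2$, the bound $\frac1n\|\Phi x\|_2^2\le1+\eta$ fails with probability at most $e^{-c_b\eta^2n}$. Take a union bound over the at most $\binom N2$ normalized non-zero differences, and conclude as in Theorem~\ref{srip}.
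\end{proof}

The two points $0$ and $x$ of Theorem~\ref{opt} show that $\beta_k$ cannot be increased here either.

\section{Summary and Discussion}

The worst-case critical erasure ratio of $k$-wise Bernoulli matrices takes only the four values $0$, $1/3$, $7/15$ and $1/2$. Two obstructions compete. Signals with many equal entries limit the ratio to $1-\lambda_{\lfloor k/4\rfloor}$, and signals with two equal entries limit it to $1/2$. The second becomes the stronger one at $k=12$. These ratios describe the whole class, and a particular $k$-wise independent construction with $k\le11$ may do better.

Three points remain open. First, Theorem~\ref{LO} does not cover $r\ge3$ with $12\le k<k_0$, and we have not computed $k_0$. We conjecture that the same formula holds in that range. Second, we do not claim that the factor $35/54$ in the level is optimal. Third, the upper SRIP inequality was proved under a sub-gaussian assumption, which $k$-wise independence alone does not supply with a dimension-free constant. For general $k$-wise Bernoulli matrices, including those generated from short seeds, we have proved only the lower inequalities with dimension-free constants.

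\end{document}
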